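# SUFFICIENT DIMENSION REDUCTION WITHOUT COMPLETE CASES OR LINEARITY: NEAR-OPTIMAL RATES FOR CONCENTRATED PREDICTORS AND MOST SUBSPACES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Inverse regression can be computed from incomplete predictors, but its validity rests on the linearity condition. The usual methods that avoid this condition evaluate linear combinations of all $p$ predictors, and so need complete cases. We show that, for most central subspaces, neither linearity nor complete cases are needed. We assume that quadratic forms of the predictors concentrate, and that the first two inverse moments cover a subspace of known, fixed dimension. Missingness depends only on the response and is conditionally independent across predictors, with observation probabilities bounded away from zero. The predictor distribution, the link and the observation probabilities are unknown, the last two being subject to Lipschitz-type conditions. For all but a fraction $\exp(-p^c)$ of subspaces, a polynomial-time estimator based on imputed higher moments has error $O_P\{(p/n)^{1/2}\}$ when $p^{1+\epsilon}\le n\le p^a$. This rate cannot be improved even with complete normal data. For larger $n$ it holds up to a factor $n^{o(1)}$, provided that $p$ grows faster than every power of $\log n$. In an example satisfying our conditions, the target of sliced inverse regression misses the central subspace by order $p^{-1/2}$.

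*Key words and phrases:* Central subspace, linearity condition, minimax rate, missing at random, missing predictors, random projection.

## 1. Introduction

Studies that record many predictors seldom record all of them for every subject. To study the regression of a response $Y$ on $\mathbf x=(X_1,\ldots,X_p)^{\rm T}$ without a parametric model, a common first step is sufficient dimension reduction (SDR, Cook (1998)). Its target is the *central subspace* $\mathcal S_{Y|\mathbf x}$, the smallest subspace $\mathcal S$ with $Y\perp\!\!\!\perp\mathbf x\mid P_{\mathcal S}\mathbf x$, where $P_{\mathcal S}$ is the orthogonal projection. We write $K$ for its dimension. Sliced inverse regression (SIR, Li (1991)), sliced average variance estimation (Cook and Weisberg (1991)) and directional regression (Li and Wang (2007)) recover it from the first two moments of $\mathbf x$ given $Y$. They rely on the *linearity condition* that $E(\mathbf x\mid P_{\mathcal S}\mathbf x)$ is affine. Only elliptical distributions satisfy this for every $\mathcal S$ (Eaton (1986)).

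Inverse moments suit incomplete data because each involves only one or two predictors. Li and Lu (2008) estimated them by augmented inverse probability weighting. Zhu, Wang, and Zhu (2012) imputed them nonparametrically when the missingness depends only on $Y$. Yang and Wang (2019) and Kim and Shin (2026) treated further mechanisms and patterns. These procedures estimate the matrices of classical inverse regression, and so inherit the linearity condition.

With complete data there are two ways around that condition. The first is to regress on a candidate reduction $A^{\rm T}\mathbf x$, as in Xia et al. (2002), Li and Dong (2009), Dong and Li (2010), and Ma and Zhu (2012). In general, however, $A^{\rm T}\mathbf x$ is available only for complete cases. If each predictor is independently missing half of the time, it takes about $2^p$ subjects to find one.

The second is the theorem of Hall and Li (1993), extended by Leeb (2013) and Steinberger and Leeb (2018), that linearity holds approximately for most subspaces when $p$ is large. Zhu, Wang, and Zhu (2012) appealed to this result. Yet approximate linearity leaves a bias that does not decrease with $n$. In the example of Section 4, it exceeds the parametric error once $n\gg p^2$.

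Recent work on specific models shows both what is possible and what is hard. Choudhury et al. (2026) obtained parametric rates for logistic regression with an unknown predictor distribution and predictors missing completely at random. Their method uses the form of the logistic link. Kou, Wang, and Meka (2026) proved that learning a halfspace from such data takes, in the worst case, a sample size superpolynomial in the inverse margin.

We ask whether model-free SDR can reach the parametric rate with neither linearity nor complete cases. For predictors whose quadratic forms concentrate, it can for all but an exponentially small fraction of subspaces. Under the conditions of Section 2.3, our estimator has three main properties.

1. Its error is $O_P\{(p/n)^{1/2}\}$ when $p^{1+\epsilon}\le n\le p^a$, for any fixed $\epsilon>0$ and $a$. This rate is optimal even for complete normal data. The loss for larger $n$ is a factor $n^{o(1)}$, as long as $\log p/\log\log n\to\infty$.
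2. The predictors may be skewed, dependent or discrete, and the link may be Hölder continuous with any fixed exponent. Neither linearity nor constant conditional variance is assumed.
3. It runs in polynomial time and uses no parametric model for the observation probabilities. We do assume that the missingness indicators depend only on $Y$ and are independent given $Y$.

Section 2 describes the estimator and its rate. Section 3 gives the lower bound, and Section 4 compares the estimator with SIR in an example. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Inverse Regression with Higher-Moment Imputation

### 2.1. A brief review

Let $\mathbf x$ have mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$. Put $\mathbf z=\boldsymbol\Sigma^{-1/2}(\mathbf x-\boldsymbol\mu)$, and let $\Gamma$ be an orthonormal basis of $\boldsymbol\Sigma^{1/2}\mathcal S_{Y|\mathbf x}$. Fix functions $T_1,\ldots,T_H$ of $Y$ with values in $[-1,1]$, such as slice indicators, and define
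$$\mathbf m_h=E(\mathbf zT_h),\qquad \Omega_h=E\{(\mathbf z\mathbf z^{\rm T}-I)T_h\},\qquad \mathbf M=\sum_{h=1}^H(\mathbf m_h\mathbf m_h^{\rm T}+\Omega_h^2).$$
For normal predictors the columns of $\mathbf M$ lie in ${\rm span}(\Gamma)$. In general they do not.

Let $P_h$ be the least squares fit of $T_h$ by a polynomial of degree at most $d$ in $\Gamma^{\rm T}\mathbf z$. Let $W_h$ be affine and $\mathbf r$ be a polynomial of degree less than $d$, both in the same variables. The normal equations give
$$E\{\mathbf z(T_h-P_h)W_h^{\rm T}\}=E\{(\mathbf z-\mathbf r)(T_h-P_h)W_h^{\rm T}\}.\tag{2.1}$$
This vanishes if $E(\mathbf z\mid\Gamma^{\rm T}\mathbf z)$ is such a polynomial. Estimating equations of this kind are due to Li and Dong (2009), Dong and Li (2010), and Ma and Zhu (2012).

We use (2.1) for two reasons. Its left side is determined by moments that involve at most $2d$ predictors at a time, so complete cases are unnecessary. Also, for most subspaces, each increase of $d$ reduces our bound on the right side by a power of $p$, with no model for $E(\mathbf z\mid\Gamma^{\rm T}\mathbf z)$. A degree of order $\log n/\log p$ therefore suffices.

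The proof of the second fact averages over subspaces using two independent copies of $\mathbf z$, as in Diaconis and Freedman (1984) and Hall and Li (1993). See Bobkov, Chistyakov, and Götze (2023) for related expansions of randomly weighted sums.

### 2.2. Higher-moment imputation

Let $\delta_j$ equal 1 if $X_j$ is observed and 0 otherwise. The response is always observed. We assume
$$\boldsymbol\delta\perp\!\!\!\perp\mathbf x\mid Y,\qquad \delta_1,\ldots,\delta_p\text{ are independent given }Y,\tag{2.2}$$
and write $\pi_j(Y)=E(\delta_j\mid Y)$. The procedure uses $K$ and the constant $\kappa$ of Section 2.3. Put
$$D=\lceil4\kappa\log n/\log p\rceil,\qquad N=\lfloor n/(2D+2)\rfloor,$$
and form $D+1$ disjoint folds of size $2N$ from the $n$ i.i.d. observations.

**Estimation of polynomial moments:** If $Y$ is discrete, take each value as a slice. If $Y$ is continuous on $[0,1]$, take $\lceil N^{1/2}\rceil$ slices of equal length. In the first half of a fold, let $\widehat\pi_{jb}$ be the frequency of $\delta_j=1$ in slice $b$, and put $w_{jb}=1/\max\{\widehat\pi_{jb},1/(2\kappa)\}$. For a subject in the second half whose response is in slice $b$, put $v_j=\delta_jw_{jb}$.

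Let $\bar{\mathbf x}$ be $\mathbf x$ minus a fixed vector. For a polynomial $F=\sum_\alpha c_\alpha\prod_j\bar X_j^{\alpha_j}$, we impute its possibly unobserved value by
$$F^*(\bar{\mathbf x},\mathbf v)=\sum_\alpha c_\alpha\prod_{j:\alpha_j>0}v_j\bar X_j^{\alpha_j}.\tag{2.3}$$
This uses observed entries only. For a function $T$ of $Y$, let $\widehat E(TF)$ be the average of $TF^*$ over the second half of the fold.

With known weights, (2.3) is a standard correction; see Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011) and Kou, Wang, and Meka (2026). Smoothing in $Y$ alone follows Zhu, Wang, and Zhu (2012).

**Estimation of $\mathbf M$:** From the first fold compute $\widehat{\boldsymbol\mu}=\widehat E(\mathbf x)$, with no centering. Thereafter take $\bar{\mathbf x}=\mathbf x-\widehat{\boldsymbol\mu}$. From the second fold compute $\widehat{\boldsymbol\Sigma}=\widehat E(\bar{\mathbf x}\bar{\mathbf x}^{\rm T})$, and write $\widehat{\mathbf z}=\widehat{\boldsymbol\Sigma}^{-1/2}\bar{\mathbf x}$. Using the same fold, define $\widehat{\mathbf m}_h$, $\widehat\Omega_h$ and $\widehat{\mathbf M}$ by substituting $\widehat E$ and $\widehat{\mathbf z}$ for $E$ and $\mathbf z$. Let $A_1$ hold the $K$ leading orthonormal eigenvectors of $\widehat{\mathbf M}$, and put
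$$\widehat J=A_1^{\rm T}\widehat{\mathbf M}A_1,\qquad W_h(\mathbf u)=A_1^{\rm T}\widehat{\mathbf m}_h+A_1^{\rm T}\widehat\Omega_hA_1\mathbf u.$$

**Estimation of $\mathcal S_{Y|\mathbf x}$:** For $d=2,\ldots,D$, take a new fold. Let $\phi$ be the vector of monomials of degree at most $d$ in $A_{d-1}^{\rm T}\widehat{\mathbf z}$, and compute
$$\widehat P_h=\phi^{\rm T}\{\widehat E(\phi\phi^{\rm T})\}^{-1}\widehat E(\phi T_h),$$
$$\widehat\Psi=\sum_h\widehat E\{\widehat{\mathbf z}(T_h-\widehat P_h)W_h(A_{d-1}^{\rm T}\widehat{\mathbf z})^{\rm T}\},\qquad A_d=A_{d-1}+\widehat\Psi\widehat J^{-1}.\tag{2.4}$$
The estimator is $\widehat{\mathcal S}={\rm span}(\widehat{\boldsymbol\Sigma}^{-1/2}A_D)$. It is defined arbitrarily if some step is undefined.

**Remark 1.** The monomials in (2.3) need not be listed. For a $p\times K$ matrix $A$ with rows $\mathbf a_j^{\rm T}$, the imputed monomials of $A^{\rm T}\bar{\mathbf x}$ are the derivatives at $\mathbf s=0$ of
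$$\prod_j[1+v_j\{\exp(\bar X_j\mathbf a_j^{\rm T}\mathbf s)-1\}].$$
An extra factor $\bar X_j$ changes only the $j$th term of this product. With truncated power series in $K$ variables, the procedure takes $O(np^2+npD^{2K})$ arithmetic operations.

### 2.3. Asymptotic properties

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm. Let ${\rm dist}(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|$. One constant $\kappa\ge\max(3,K,H)$ serves in all of the following conditions.

(1) The eigenvalues of $\boldsymbol\Sigma$ lie in $[1/\kappa,\kappa]$, and $\max_j|\mu_j|\le\kappa$. For every symmetric matrix $A$ and every $r\ge2$,
$$\|\mathbf z^{\rm T}A\mathbf z-{\rm tr}A\|_r\le\kappa r^\kappa|A|.$$

(2) Assumption (2.2) holds, with every $\pi_j\ge1/\kappa$. Either $Y$ is discrete and each value has probability at least $1/\kappa$, or $Y\in[0,1]$ has a density at least $1/\kappa$ and every $\pi_j$ is $\kappa$-Lipschitz.

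(3) There are $n^\kappa$-Lipschitz functions $g_h:\mathbb R^K\to[-1,1]$ with $E\{E(T_h\mid\mathbf x)-g_h(\Gamma^{\rm T}\mathbf z)\}^2\le1/n$.

(4) The $K$th largest eigenvalue of $\mathbf M$ is at least $1/\kappa$.

The concentration in (1) holds for independent subexponential coordinates, discrete or continuous, and for their invertible linear transformations. It also holds under a dimension-free Poincaré inequality. For large enough $\kappa$, (3) covers Hölder links of any fixed exponent. Condition (4) is a coverage condition, and it allows links that are symmetric in the index.

**Theorem 1.** *There are positive constants $c$, $C$ and $p_0$, depending only on $\kappa$, with the following property. Let $p\ge p_0$ and let Condition* (1) *hold. There is a set $\mathbb G$ of $K$-dimensional subspaces, determined by the distribution of $\mathbf x$, whose uniform measure is at least $1-\exp(-p^c)$. If $\boldsymbol\Sigma^{1/2}\mathcal S_{Y|\mathbf x}\in\mathbb G$, Conditions* (2)−(4) *hold, and $p^{1+1/\kappa}\le n\le\exp(p^c)$, then for $1\le t\le p^c$,*
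$${\rm prob}\Big\{{\rm dist}(\widehat{\mathcal S},\mathcal S_{Y|\mathbf x})>t\,(2D)^{CD}\sqrt{p/n}\Big\}\le t^{-2}+p^{-c}.\tag{2.5}$$
*In particular, as $p\to\infty$, the error is $O_P\{(p/n)^{1/2}\}$ if $n\le p^a$ for a fixed $a$. It is $O_P\{n^{o(1)}(p/n)^{1/2}\}$ if $\log p/\log\log n\to\infty$.*

The set $\mathbb G$ depends on neither the link nor the mechanism, so both may be chosen unfavorably after the subspace is fixed. If every $\pi_j\le1-1/\kappa$, the chance that the sample contains any complete case is at most $ne^{-p/\kappa}$. This tends to zero throughout the range of the theorem.

## 3. Optimality of the Rate

The rate $(p/n)^{1/2}$ is familiar from complete data (Lin et al. (2021)). Since Theorem 1 excludes some subspaces, we check that no such exclusion permits a faster rate.

Let $\mathbf x\sim N(0,I)$ be fully observed, and let $\Gamma=(\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_K)$ be orthonormal. Let $Y$ encode binary variables $T_1,\ldots,T_K$ that are independent given $\mathbf x$, with
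$$E(T_h\mid\mathbf x)=1/2+\sin(\boldsymbol\gamma_h^{\rm T}\mathbf x)/4.\tag{3.1}$$
Here $\mathbf M=\Gamma\Gamma^{\rm T}/(16e)$, and Conditions (1)−(4) hold with $\kappa$ depending only on $K$.

**Theorem 2.** *Fix $K$. There is $c'>0$ such that the following holds for all large $p$ and all $n\ge p$. For every estimator $\widetilde{\mathcal S}$ and every set of $K$-dimensional subspaces of uniform measure at least $1/2$, some model* (3.1) *has its central subspace in that set and satisfies*
$${\rm prob}\big\{{\rm dist}(\widetilde{\mathcal S},\mathcal S_{Y|\mathbf x})\ge c'\sqrt{p/n}\big\}\ge1/2.$$

## 4. An Example

Let $X_1+1,\ldots,X_p+1$ be independent standard exponential variables. For a unit vector $\boldsymbol\beta$, let $Y$ be binary with
$$E(Y\mid\mathbf x)=1/2+\{\sin(\boldsymbol\beta^{\rm T}\mathbf x)+\cos(\boldsymbol\beta^{\rm T}\mathbf x)\}/4.\tag{4.1}$$
Suppose each predictor is observed independently with probability $1/2$. Then SIR, with or without imputation, estimates the direction of ${\rm cov}(\mathbf x,Y)$.

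**Proposition 1.** *In model* (4.1), *as $p\to\infty$, for all $\boldsymbol\beta$ outside a set of uniform measure $o(1)$, we have $|{\rm cov}(\mathbf x,Y)|\to e^{-1/2}/4$ and*
$${\rm dist}\big[{\rm span}\{{\rm cov}(\mathbf x,Y)\},{\rm span}(\boldsymbol\beta)\big]=\{1+o(1)\}\sqrt{3/p}.$$

Thus Conditions (1)−(4) hold for most $\boldsymbol\beta$, with $T_1=Y$. Take $n=p^5$, for instance. With probability tending to one there is no complete case. The target of SIR is off by order $p^{-1/2}$, whereas $\widehat{\mathcal S}$ has error $O_P(p^{-2})$.

## 5. A Brief Discussion

Imputing the first two moments gives a parametric rate under linearity. Theorem 1 shows that, for concentrated predictors and most subspaces, imputing a bounded number of further moments gives that rate without linearity when $n$ is polynomial in $p$.

The result has limits. As in Hall and Li (1993), "most" refers to the uniform measure on the standardized scale, and sparse subspaces need not belong to $\mathbb G$. The conditional independence in (2.2) is stronger than the assumption of Zhu, Wang, and Zhu (2012), and we do not treat missingness that depends on observed predictors. Directions that are invisible to the first two inverse moments are excluded by (4). Finally, our constants are far from optimal, and we have not examined finite-sample performance.

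## Appendix

Lemmas A.1−A.3 concern random subspaces, and Lemmas A.4−A.5 concern imputed moments. Constants $C$ depend only on $\kappa$ and may change from line to line. We write $\Lambda_k$ for any bound of the form $(2k)^{Ck}$. The constant $c$ is chosen last and small, and $p$ is large. Put $\ell=\lceil p^{2c}\rceil$ and $L=75K\ell$.

Let $\gamma$ be the $N(0,I_K)$ distribution, with $L^2$ norm $\|\cdot\|_\gamma$ and orthonormal Hermite polynomials $\mathsf H_\alpha$. Let $f_k$ be the Hermite component of $f$ of degree $k$, and let $f_{\le L}=\sum_{k\le L}f_k$.

A polynomial $F$ of degree at most $k$ on $\mathbb R^K$ satisfies $\|\partial_jF\|_\gamma\le k^{1/2}\|F\|_\gamma$. The norm of its coefficient vector is within a factor $\Lambda_k$ of $\|F\|_\gamma$.

We use Gaussian hypercontractivity (Janson (1997, Chapter 5)): a polynomial of degree at most $k$ in independent normal variables satisfies $\|F\|_r\le(r-1)^{k/2}\|F\|_2$ for $r\ge2$. Minkowski's inequality extends this to vector-valued $F$. Hölder's inequality with exponents $2+2/m$ and $2m+2$, where $m=\lfloor\ell/3\rfloor$, then gives
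$$\|FF'\|_\gamma\le e\,\ell^{k/2}\|F\|_\gamma\|F'\|_\gamma\quad\text{if }\deg F\le\ell/3,\ \deg F'\le k.\tag{A.1}$$
Define $\|f\|_*=\sup_k\ell^{-k/2}\|f_k\|_\gamma$, so that $\|f\|_*\le\|f\|_\gamma$. By (A.1) and duality,
$$\|Ff\|_*\le e\|F\|_\gamma\|f\|_\gamma\quad\text{if }\deg F\le\ell/3.\tag{A.2}$$

Let $G=(G_1,\ldots,G_K)$ be a $p\times K$ matrix of independent $N(0,1/p)$ entries, so that its span is uniformly distributed. Put $\mathbf u=G^{\rm T}\mathbf z$. The expectation $E$ holds $G$ fixed, and $E_G$ averages over $G$. Condition (1) implies $\|\mathbf a^{\rm T}\mathbf z\|_r\le Cr^C|\mathbf a|$.

**Lemma A.1.** Under Condition (1), the following hold with probability at least $1-e^{-\ell}$ over $G$.

(a) For $j=0,1,2$ and $j<k\le L$,
$$\Big[\sum_{|\alpha|=k}|E\{\mathbf z^{\otimes j}\mathsf H_\alpha(\mathbf u)\}|^2\Big]^{1/2}\le p^{-(k-j)/5}.$$

(b) For all $l,m\le K$, the following matrices have operator norm at most $p^{-1/5}$:
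$$G^{\rm T}G-I,\qquad E\{(\mathbf z\mathbf z^{\rm T}-I)u_l\},\qquad E\{(\mathbf z\mathbf z^{\rm T}-I)u_lu_m\}-G_lG_m^{\rm T}-G_mG_l^{\rm T}.$$

**Proof of Lemma A.1.** *Step 1:* Let $\mathbf z'$ be an independent copy of $\mathbf z$, and put $\mathbf u'=G^{\rm T}\mathbf z'$. Define
$$a=|\mathbf z|^2/p-1,\quad a'=|\mathbf z'|^2/p-1,\quad\varrho=\mathbf z^{\rm T}\mathbf z'/p,\quad\eta=|a|+|a'|+|\varrho|.$$
Condition (1) gives $\|\eta\|_r\le Cr^Cp^{-1/2}$. For $\mathbf s,\mathbf s'\in\mathbb C^K$,
$$E_G\big(e^{\mathbf s^{\rm T}\mathbf u-\mathbf s^{\rm T}\mathbf s/2}\,e^{\mathbf s'^{\rm T}\mathbf u'-\mathbf s'^{\rm T}\mathbf s'/2}\big)=\exp\big(a\,\mathbf s^{\rm T}\mathbf s/2+a'\mathbf s'^{\rm T}\mathbf s'/2+\varrho\,\mathbf s^{\rm T}\mathbf s'\big).\tag{A.3}$$
The first factor on the left is $\sum_\alpha\mathsf H_\alpha(\mathbf u)\mathbf s^\alpha/\sqrt{\alpha!}$. Comparing coefficients, one coordinate at a time, yields
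$$|E_G\{\mathsf H_\alpha(\mathbf u)\mathsf H_\alpha(\mathbf u')\}|\le\eta^{|\alpha|}.\tag{A.4}$$

The inner product of $\mathbf z^{\otimes j}$ and $\mathbf z'^{\otimes j}$ is $(p\varrho)^j$. Hence the quantity in (a) has second moment at most
$$(k+1)^Kp^jE(\eta^{k+j})\le\Lambda_kp^{-(k-j)/2}.$$
It is the norm of a polynomial of degree at most $k$ in $G$, and $k\le3(k-j)$. By hypercontractivity, its $L^\ell$ norm is at most $(\ell^Cp^{-1/4})^{k-j}$. By Markov's inequality, each of the at most $3L$ bounds in (a) fails with probability at most $e^{-2\ell}$.

*Step 2:* For symmetric $p\times p$ matrices $A_j$ and independent standard normal $\xi_j$, Tropp (2012, Theorem 1.2) gives
$${\rm prob}\Big(\Big\|\sum_j\xi_jA_j\Big\|\ge s\Big)\le2p\exp\Big\{-s^2\Big/\Big(2\Big\|\sum_jA_j^2\Big\|\Big)\Big\}.$$
Let $\mathcal T$ be a symmetric three-way tensor whose contractions satisfy $|\mathcal T(\mathbf a)|\le\sigma|\mathbf a|$. Symmetry gives $\sum_j|\mathcal T(\mathbf e_j)\mathbf a|^2=|\mathcal T(\mathbf a)|^2$, so $\|\sum_j\mathcal T(\mathbf e_j)^2\|\le\sigma^2$. Thus $\|\mathcal T(G_l)\|$ has $L^\ell$ norm at most $C\sigma(\ell/p)^{1/2}$.

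Since ${\rm var}(\mathbf z^{\rm T}A\mathbf z)\le C|A|^2$, the Cauchy–Schwarz inequality shows that the third moment tensor of $\mathbf z$ has $\sigma\le C$. This handles the second matrix in (b).

The third matrix is $\mathcal K(G_l,G_m)$, where $\mathcal K$ is the fourth cumulant tensor. The same variance bound gives $|\mathcal K(A)|\le C|A|$ for its contraction with any matrix $A$. For $l\ne m$, condition on $G_m$ and take $\sigma=C|G_m|$. For $l=m$, let $G_l'$ be an independent copy of $G_l$ and use
$$\mathcal K(G_l,G_l)-\mathcal K(G_l',G_l')=\mathcal K(G_l+G_l',G_l-G_l').$$
The arguments on the right are independent, and $|E_G\mathcal K(G_l,G_l)|=|\mathcal K(I)|/p\le Cp^{-1/2}$. Jensen's inequality again gives an $L^\ell$ norm at most $C(\ell/p)^{1/2}$.

The same bound is standard for $G^{\rm T}G-I$. Markov's inequality and a union bound finish the proof.

Let $\mathcal F$ be the class of locally Lipschitz functions on $\mathbb R^K$ with $|f(\mathbf u)|+|\nabla f(\mathbf u)|\le p^\ell(1+|\mathbf u|)^\ell$ almost everywhere.

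**Lemma A.2.** Under Condition (1), with probability at least $1-\exp(-p^c)$ over $G$, the conclusions of Lemma A.1 hold and
$$\big|E[\mathbf z^{\otimes j}\{f(\mathbf u)-f_{\le L}(\mathbf u)\}]\big|\le p^{-2\ell}\quad\text{for all }f\in\mathcal F,\ j=0,1,2.$$

**Proof of Lemma A.2.** Fix an entry $\zeta$ of $\mathbf z^{\otimes j}$. Define a finite signed measure $\nu$ by
$$\int f\,d\nu=E\{\zeta f(\mathbf u)\}-\sum_{|\alpha|\le L}E\{\zeta\mathsf H_\alpha(\mathbf u)\}\int f\mathsf H_\alpha\,d\gamma.$$

*Step 1:* We bound the Fourier transform $\widehat\nu$. Take $f(\mathbf u)=\exp(i\boldsymbol\xi^{\rm T}\mathbf u)$ and $R=f-f_{\le L}$. Then $E_G\{R(\mathbf u)\overline{R(\mathbf u')}\}$ equals $e^{-|\boldsymbol\xi|^2}$ times the part of the series (A.3) with degree above $L$ in each of $\mathbf s$ and $\mathbf s'$, evaluated at $\mathbf s=-\mathbf s'=i\boldsymbol\xi$. If $\eta\le1$, its modulus is at most
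$$e^{-|\boldsymbol\xi|^2}\sum_{m>L}\frac{(\eta|\boldsymbol\xi|^2)^m}{m!}\le\eta^{L+1}.$$

If $\eta>1$, use $|R|^2\le2+2\sum_{|\alpha|\le L}\mathsf H_\alpha^2$. Applying (A.4) to two equal vectors gives $E_G\mathsf H_\alpha^2(\mathbf u)\le(1+3|a|)^{|\alpha|}\le(4\eta)^L$, and likewise for $\mathbf u'$. In both cases the modulus is at most $(C\eta)^{L+1}$. Therefore, for every $\boldsymbol\xi$,
$$E_G|\widehat\nu(\boldsymbol\xi)|^2\le E\{|\zeta\zeta'|(C\eta)^{L+1}\}\le p^{-2L/5}.$$
Put $\sigma=p^{-7\ell}$. By Markov's inequality, except with probability $p^{-\ell}$,
$$\int|\widehat\nu(\boldsymbol\xi)|e^{-\sigma^2|\boldsymbol\xi|^2/2}\,d\boldsymbol\xi\le Cp^{\ell+7K\ell-L/5}.\tag{A.5}$$

*Step 2:* On the event of Lemma A.1, $\sum_{|\alpha|\le L}[E\{\zeta\mathsf H_\alpha(\mathbf u)\}]^2\le C$. The Cauchy–Schwarz inequality gives
$$\int(1+|\mathbf u|)^{6\ell}\,d|\nu|\le(\ell^C)^{6\ell}\le p^\ell.$$
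Let $f\in\mathcal F$, and put $\tilde f=f\cdot\min\{1,(p+1-|\mathbf u|)_+\}$. Then $\int|f-\tilde f|\,d|\nu|\le p^{-3\ell}$.

The function $\tilde f$ is $p^{3\ell}$-Lipschitz and has Lebesgue $L^1$ norm at most $Cp^{3\ell+K}$. Convolving it with $N(0,\sigma^2I)$ changes its $\nu$-integral by at most $Cp^{-3\ell}$. By Fourier inversion and (A.5), the convolution has $\nu$-integral at most $Cp^{4\ell+K+7K\ell-L/5}\le Cp^{-3\ell}$ in absolute value. Hence $|\int f\,d\nu|\le Cp^{-3\ell}$. A union bound over the at most $3p^2$ entries $\zeta$ completes the proof.

**Lemma A.3.** On the event of Lemma A.2, the following hold.

(a) For $f\in\mathcal F$, each of
$$Ef(\mathbf u)-\int f\,d\gamma,\qquad E\{\mathbf zf(\mathbf u)\}-G\int\mathbf uf\,d\gamma,$$
$$E\{(\mathbf z\mathbf z^{\rm T}-I)f(\mathbf u)\}-G\Big\{\int(\mathbf u\mathbf u^{\rm T}-I)f\,d\gamma\Big\}G^{\rm T}$$
has operator norm at most $p^{-1/6}\|f\|_*+p^{-\ell}$.

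(b) For $1\le d\le p^c$ there is a polynomial map $\mathbf r:\mathbb R^K\to\mathbb R^p$, of degree at most $d$ and with $\|\mathbf r\|_\gamma\le C$, such that
$$\big|E[\{\mathbf z-\mathbf r(\mathbf u)\}f(\mathbf u)]\big|\le p^{-d/6}\|f\|_\gamma+p^{-\ell}$$
whenever $f$ and all coordinates of $\mathbf rf$ belong to $\mathcal F$.

**Proof of Lemma A.3.** For (a), replace $f$ by $f_{\le L}$ using Lemma A.2, and apply Lemma A.1 to each $f_k$. Note that $E(\mathbf z\mathbf u^{\rm T})=G$ and that
$$f_2=\tfrac12{\rm tr}\Big[(\mathbf u\mathbf u^{\rm T}-I)\int(\mathbf u\mathbf u^{\rm T}-I)f\,d\gamma\Big].$$
These identities produce the displayed main terms. The other terms total at most $C\ell^{3/2}p^{-1/5}\|f\|_*$.

For (b), put
$$\rho_k=\sum_{|\alpha|=k}E\{\mathsf H_\alpha(\mathbf u)\}\mathsf H_\alpha,\qquad\boldsymbol\lambda_k=\sum_{|\alpha|=k}E\{\mathbf z\mathsf H_\alpha(\mathbf u)\}\mathsf H_\alpha,$$
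and let $\rho$ and $\boldsymbol\lambda$ be their sums over $k\le L$. Then $\rho_0=1$, $\boldsymbol\lambda_0=0$, $\|\rho_k\|_\gamma\le p^{-k/5}$ and $\|\boldsymbol\lambda_k\|_\gamma\le Cp^{-(k-1)/5}$.

We expand the ratio $\boldsymbol\lambda/\rho$ by setting
$$\mathbf r_k=\boldsymbol\lambda_k-\sum_{i=1}^{k-1}\mathbf r_i\rho_{k-i},\qquad\mathbf r=\sum_{k=1}^d\mathbf r_k.$$
Each $\mathbf r_k$ has degree at most $k$. With $\omega=e\ell^{1/2}p^{-1/5}$, (A.1) gives $\|\mathbf r_i\rho_j\|_\gamma\le\omega^j\|\mathbf r_i\|_\gamma$. By induction, $\|\mathbf r_k\|_\gamma\le C(2\omega)^{k-1}$. Moreover,
$$\boldsymbol\lambda-\mathbf r\rho=\sum_{d<k\le L}\boldsymbol\lambda_k-\sum_{i\le d}\ \sum_{d-i<j\le L}\mathbf r_i\rho_j,$$
so $\|\boldsymbol\lambda-\mathbf r\rho\|_\gamma\le C(2\omega)^d\le p^{-d/6}$. By Lemma A.2, the expectation in (b) is within $p^{-\ell}$ of $\int(\boldsymbol\lambda-\mathbf r\rho)f\,d\gamma$. The Cauchy–Schwarz inequality gives the result.

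We turn to the imputed moments. Let $N_b$ count the responses from the first half of a fold that lie in slice $b$. Call the fold *regular* if $N_b\ge N\,{\rm prob}(Y\in b)/2$ for every $b$. By Condition (2) and Chernoff's bound, this fails with probability at most $N\exp(-N^{1/2}/C)$. In a regular fold, $N_b\ge N^{1/2}/C$.

In the next two lemmas we condition on the first-half responses of a regular fold. We assume Condition (2), $N\ge p$, $|T|\le1$, and $\|\mathbf a^{\rm T}\bar{\mathbf x}\|_r\le Cr^C|\mathbf a|$ for all $\mathbf a$ and $r\ge2$.

**Lemma A.4.** Let $F=\prod_{i=1}^k\mathbf a_i^{\rm T}\bar{\mathbf x}$, with every $|\mathbf a_i|\le1$. Then $\widehat E(TF)$ has bias at most $\Lambda_k(p/N)^{1/2}$ and variance at most $\Lambda_k/N$. Consequently,
$$E|\widehat E(TF\bar{\mathbf x})-E(TF\bar{\mathbf x})|^2\le\Lambda_{k+1}\,p/N.$$

**Proof of Lemma A.4.** *Step 1:* Let $\chi_m(v)$ be the $m$th cumulant of a Bernoulli($v$) variable. It is a polynomial, with $\chi_1=v$ and $\chi_{m+1}=v(1-v)\chi_m'$. Thus $|\chi_m|+|\chi_m'|\le\Lambda_m$ on $[0,2\kappa]$.

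For $\mathbf v\in[0,1]^p$, $F^*(\bar{\mathbf x},\mathbf v)$ is the mean of $F$ after the $\bar X_j$ are multiplied by independent Bernoulli($v_j$) variables. The moment–cumulant formula gives
$$F^*(\bar{\mathbf x},\mathbf v)=\sum_{\mathcal P}\prod_{\mathcal I\in\mathcal P}S_{\mathcal I}(\mathbf v),\qquad S_{\mathcal I}(\mathbf v)=\sum_j\chi_{|\mathcal I|}(v_j)\bar X_j^{|\mathcal I|}\prod_{i\in\mathcal I}a_{ij},\tag{A.6}$$
where $\mathcal P$ ranges over the at most $k^k$ partitions of $\{1,\ldots,k\}$. As a polynomial identity, this holds for all $\mathbf v$. Put
$$U=1+\frac{|\bar{\mathbf x}|}{\sqrt N}+\sum_i\Big\{|\mathbf a_i^{\rm T}\bar{\mathbf x}|+\Big(\sum_ja_{ij}^2\bar X_j^{2k}\Big)^{1/(2k)}\Big\},$$
so that $EU^{2k}\le\Lambda_k$. For $|\mathcal I|=m\ge2$, Jensen's inequality gives $\sum_j|\bar X_j|^m\prod_{i\in\mathcal I}|a_{ij}|\le U^m$.

Hold $\bar{\mathbf x}$ fixed. Let the $v_j\in[0,2\kappa]$ be independent, with means $\bar v_j=1+O(N^{-1/2})$. Suppose $\|v_j-\bar v_j\|_r\le C\sigma\sqrt r$ for all $r\ge2$, where $\sigma\le1$. Then, for $|\mathcal I|=m$,
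$$|S_{\mathcal I}(\bar{\mathbf v})|\le\Lambda_mU^m,\qquad|S_{\mathcal I}(\bar{\mathbf v})-S_{\mathcal I}(\mathbf 1)|\le\Lambda_mU^m(1+|\bar{\mathbf x}|)/\sqrt N,$$
$$\|S_{\mathcal I}(\mathbf v)-S_{\mathcal I}(\bar{\mathbf v})\|_{2k}\le\sigma\sqrt k\,\Lambda_mU^m.$$
The last bound uses the moment inequality for independent subgaussian sums when $m=1$, and Minkowski's inequality otherwise.

Since $F^*$ is affine in each $v_j$, its mean is $F^*(\bar{\mathbf x},\bar{\mathbf v})$. Also $F^*(\bar{\mathbf x},\mathbf 1)=F$. By (A.6) and Hölder's inequality, this mean is at most $\Lambda_kU^k$ in absolute value, and
$$|E_{\mathbf v}F^*-F|\le\Lambda_kU^k(1+|\bar{\mathbf x}|)/\sqrt N,\qquad{\rm var}_{\mathbf v}(F^*)\le\Lambda_k\sigma^2U^{2k}.\tag{A.7}$$

*Step 2:* By (2.2), the weights $w_{jb}$ are independent over $j$ and $b$. Hoeffding's inequality gives $\|w_{jb}-Ew_{jb}\|_r\le C(r/N_b)^{1/2}$. For $y$ in slice $b$, a second-order expansion and Condition (2) give
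$$|\pi_j(y)Ew_{jb}-1|\le C(N^{-1/2}+N_b^{-1})\le CN^{-1/2}.$$
Apply (A.7), given $(\mathbf x,Y)$, with $v_j=\delta_jw_{jb}$ and $\sigma=1$. This gives the bias bound and $E(F^{*2})\le\Lambda_k$. The expected variance of $\widehat E(TF)$ given the weights is therefore at most $\Lambda_k/N$.

The mean of $\widehat E(TF)$ given the weights is a sum of independent terms, one for each slice. Apply (A.7) with $v_j=\pi_j(Y)w_{jb}$ and $\sigma=N_b^{-1/2}$. By the Cauchy–Schwarz inequality, this sum has variance at most
$$\sum_b{\rm prob}(Y\in b)\,\frac{\Lambda_k}{N_b}\,E\{\mathbf 1(Y\in b)U^{2k}\}\le\Lambda_k/N.$$

For the last assertion, the norm of the bias vector is the largest bias of $\widehat E(TF\,\mathbf a^{\rm T}\bar{\mathbf x})$ over unit vectors $\mathbf a$. The variances are summed over the $p$ coordinates.

**Lemma A.5.** If $\log N\le p^c$ then, with probability at least $1-p^{-2c}$,
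$$\|\widehat E(T\bar{\mathbf x}\bar{\mathbf x}^{\rm T})-E(T\bar{\mathbf x}\bar{\mathbf x}^{\rm T})\|\le\ell^C\{(p/N)^{1/2}+N^{-3/20}\}.$$

**Proof of Lemma A.5.** Put $\bar v_j(y)=\pi_j(y)w_{jb}$ for $y$ in slice $b$. By Hoeffding's inequality, $\sup_{j,y}|\bar v_j(y)-1|\le CN^{-1/5}$, except with probability $pN\exp(-N^{1/10}/C)$. Fix weights with this property.

For a unit vector $\mathbf a$, let $Z=\sum_ja_j\bar X_j\{\bar v_j(Y)-1\}$. Within a slice, $\bar v_j$ varies by $O(N^{-1/2})$. Up to an error $C|\bar{\mathbf x}|/\sqrt N$, therefore, $Z$ is one of $O(N^{1/2})$ fixed linear forms, each with coefficient norm $O(N^{-1/5})$. Hence
$$\|Z\|_{10}\le C\{N^{1/20-1/5}+(p/N)^{1/2}\}.$$

With $\tilde{\mathbf x}=(v_j\bar X_j)_{j\le p}$, each summand has the form
$$V=T\big[\tilde{\mathbf x}\tilde{\mathbf x}^{\rm T}+{\rm diag}\{(v_j-v_j^2)\bar X_j^2\}\big].$$
Given $(\mathbf x,Y)$, the mean of $\mathbf a^{\rm T}V\mathbf a$ is $T\{(\mathbf a^{\rm T}\bar{\mathbf x}+Z)^2+\sum_ja_j^2\bar X_j^2(\bar v_j-\bar v_j^2)\}$. So the bias obeys the stated bound. Conditional independence of the $\delta_j$ gives $\|\mathbf a^{\rm T}\tilde{\mathbf x}\|_4\le C$, whence $\|EV^2\|\le Cp$. Also $\|V\|\le C|\bar{\mathbf x}|^2$.

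For independent centered symmetric $p\times p$ matrices $V_i$, Tropp (2016, Theorem I) gives
$$E\Big\|\sum_iV_i\Big\|^2\le C\log p\,\Big\|\sum_iEV_i^2\Big\|+C(\log p)^2E\max_i\|V_i\|^2.$$
For our centered summands, moments of order $\log N$ bound the last expectation by $p^2(\log N)^C$. The fluctuation of the average thus has $L^2$ norm at most $(\log N)^C(p/N)^{1/2}$. Markov's inequality completes the proof.

**Proof of Theorem 1.** Let $\mathbb G$ consist of the spans of the matrices $G$ in the event of Lemma A.2. Fix such a basis $G$ of $\boldsymbol\Sigma^{1/2}\mathcal S_{Y|\mathbf x}$. We use only Lemma A.3 and the bound $\|G^{\rm T}G-I\|\le p^{-1/5}$. Both remain true if $G$ is multiplied on the right by an orthogonal matrix.

Regard $g_h$ as a $2n^\kappa$-Lipschitz function of $\mathbf u=G^{\rm T}\mathbf z$. Put $\epsilon_h=E(T_h\mid\mathbf x)-g_h(\mathbf u)$, so that $\|\epsilon_h\|_2\le n^{-1/2}$.

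*Step 1: Orders of magnitude.* Put $\theta=p^{-1/(16\kappa)}$. For small $c$ and large $p$, we have $D\le p^c$, $N\ge p$, and
$$p^{-1/6}\le\theta^8,\qquad\ell^C\le\theta^{-1/2},\qquad\Lambda_d\le\theta^{-d/2}\ \ (d\le D),\qquad\theta^{2D}\le n^{-1/2}.$$
Since $\Lambda_D\le n^{Cc}$ and $p/n\le n^{-1/(\kappa+1)}$, each of the finitely many bounds $\Lambda_D$ used below also satisfies
$$t\Lambda_D(p/n)^{1/2}\le\theta^4.\tag{A.8}$$

We apply Lemma A.3 only to sums of products of at most three polynomials, possibly multiplied by some $g_h$. These polynomials have degree at most $D$ and $\gamma$-norm at most $\ell^C$. All such functions lie in $\mathcal F$, because $3D\le\ell$ and $\Lambda_Dn^\kappa\ell^C\le p^\ell$. In particular, Lemma A.3(a) and (A.2) give
$$\tfrac12\|F\|_\gamma^2\le EF^2(\mathbf u)\le2\|F\|_\gamma^2\quad\text{if }\deg F\le D.\tag{A.9}$$

*Step 2: The initial estimator.* Define
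$$\bar{\mathbf m}_h=\int\mathbf ug_h\,d\gamma,\quad\bar\Omega_h=\int(\mathbf u\mathbf u^{\rm T}-I)g_h\,d\gamma,\quad J=\sum_h(\bar{\mathbf m}_h\bar{\mathbf m}_h^{\rm T}+\bar\Omega_h^2).$$
By Lemma A.3(a), the quantities $\mathbf m_h$, $\Omega_h$ and $\mathbf M$ are within $O(p^{-1/6})$ of $G\bar{\mathbf m}_h$, $G\bar\Omega_hG^{\rm T}$ and $GJG^{\rm T}$, in operator norm. By Condition (4), $\|J\|+\|J^{-1}\|\le C$.

Lemma A.4, applied to each coordinate separately, gives $E|\widehat{\boldsymbol\mu}-\boldsymbol\mu|^2\le Cp/N$. When $|\widehat{\boldsymbol\mu}-\boldsymbol\mu|\le1$, Lemmas A.4 and A.5 apply to $\bar{\mathbf x}=\mathbf x-\widehat{\boldsymbol\mu}$ in all later folds. So, with probability at least $1-p^{-c}$, all folds are regular, and $\widehat{\boldsymbol\mu}$, $\widehat{\boldsymbol\Sigma}$, $\widehat{\mathbf m}_h$, $\widehat\Omega_h$ and $\widehat{\mathbf M}$ have errors $O(\theta^5)$. We work on this event. On it,
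$$\widehat{\mathbf z}=Q\mathbf z+\mathbf q,\qquad Q=I+O(\theta^5),\qquad\mathbf q=O(\theta^5).$$

The matrix $GJG^{\rm T}$ has rank $K$, and its nonzero eigenvalues are bounded away from zero. By the Davis–Kahan theorem we may rotate $G$ so that $A_1=G+O(\theta^5)$. Then $\widehat J=J+O(\theta^5)$, and the coefficients of $W_h$ are within $O(\theta^5)$ of those of $\bar{\mathbf m}_h+\bar\Omega_h\mathbf u$.

Put $B_d=Q^{\rm T}A_d$, so that ${\rm span}(B_D)=\boldsymbol\Sigma^{1/2}\widehat{\mathcal S}$. Let $e_d$ be the norm of the component of $B_d$ orthogonal to ${\rm span}(G)$. We have $e_1\le\|B_1-G\|\le\theta^4$.

*Step 3: One step at the population level.* Fix $d\ge2$, and suppose that
$$\|B_{d-1}-G\|\le\theta^3,\qquad\Lambda_de_{d-1}\le3\theta^3.\tag{A.10}$$
Write $B_{d-1}=(G+\Delta)R$ with $G^{\rm T}\Delta=0$. Then $R=I+O(\theta^3)$ and $\|\Delta\|\le2e_{d-1}$. Put $\widetilde W_h(\mathbf u)=W_h(R^{\rm T}\mathbf u+A_{d-1}^{\rm T}\mathbf q)$. Its coefficients are within $O(\theta^3)$ of those of $\bar{\mathbf m}_h+\bar\Omega_h\mathbf u$.

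For $0\le s\le1$, let $\mathbf u_s=(G+s\Delta)^{\rm T}\mathbf z$. Let $P_{h,s}$ be the least squares polynomial of degree at most $d$ for $T_h$ on $\mathbf u_s$, and define
$$\Psi(s)=\sum_hE\big[\mathbf z\{T_h-P_{h,s}(\mathbf u_s)\}\widetilde W_h(\mathbf u_s)^{\rm T}\big].$$
Polynomial least squares is invariant under invertible affine maps, and its residuals are orthogonal to $\widetilde W_h$. Hence replacing $\widehat E$ by $E$ throughout (2.4) turns $\widehat\Psi$ into $Q\Psi(1)$.

By (A.9), the Gram matrix of the monomials at $s=0$ has an inverse of norm at most $\Lambda_d$. Each moment entering $\Psi$ has $j$th derivative in $s$ bounded by $\Lambda_d\|\Delta\|^j$, for $j=0,1,2$. No factor of $p$ arises, because $|E(\mathbf zZ)|\le\|Z\|_2$ for scalar $Z$. By (A.10), the inverse Gram matrix remains bounded by $\Lambda_d$ on $[0,1]$. Therefore
$$\|\Psi(1)-\Psi(0)-\Psi'(0)\|\le\Lambda_d\|\Delta\|^2.\tag{A.11}$$

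*Step 3.1:* Write $P_h=P_{h,0}$. By (A.9), $\|P_h\|_\gamma\le2$. Take $\mathbf r$ of degree at most $d-1$ from Lemma A.3(b). As in (2.1),
$$\Psi(0)=\sum_hE\{(\mathbf z-\mathbf r)(g_h-P_h+\epsilon_h)\widetilde W_h^{\rm T}\}.$$
Apply that lemma to the coordinates of $(g_h-P_h)\widetilde W_h$, whose $\gamma$-norms are at most $C\ell^{1/2}$ by (A.1). Bound the terms in $\epsilon_h$ by the Cauchy–Schwarz inequality. This gives
$$\|\Psi(0)\|\le\ell^Cp^{-(d-1)/6}+\Lambda_dn^{-1/2}.\tag{A.12}$$

*Step 3.2:* Put $\mathbf y=\Delta^{\rm T}\mathbf z$. Let $\dot P_h$ be the derivative of the polynomial $P_{h,s}$ at $s=0$, and let $\widetilde\Omega_h$ be the linear part of $\widetilde W_h$. Then
$$\Psi'(0)=\sum_h\Big[-E\{\mathbf z\,\mathbf y^{\rm T}\nabla P_h\,\widetilde W_h^{\rm T}\}-E\{\mathbf z\dot P_h\widetilde W_h^{\rm T}\}+E\{\mathbf z\mathbf y^{\rm T}(T_h-P_h)\}\widetilde\Omega_h^{\rm T}\Big].$$
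Because $G^{\rm T}\Delta=0$, Lemma A.3(a) shows that, for $f\in\mathcal F$,
$$|E(\mathbf yf)|+\|E(\mathbf z\mathbf y^{\rm T}f)-\Delta Ef\|\le2(p^{-1/6}\|f\|_*+p^{-\ell})\|\Delta\|.\tag{A.13}$$
Take $f=g_h-P_h$ and use $E(T_h-P_h)=0$. This shows that the third term of $\Psi'(0)$ is $O(\theta^4\|\Delta\|)$.

For the second term, differentiate the normal equations. For every polynomial $F$ of degree at most $d$,
$$E(\dot P_hF)=E\big[\mathbf y^{\rm T}\{(g_h-P_h+\epsilon_h)\nabla F-F\nabla P_h\}\big].$$
If $\|F\|_\gamma=1$, then (A.2) and (A.13) bound the right side by $(\ell^Cp^{-1/6}+\Lambda_dn^{-1/2})\|\Delta\|$. Take $F$ proportional to $\dot P_h$. By (A.8) and (A.9), $\|\dot P_h\|_2\le\ell^C\theta^4\|\Delta\|$, and the second term obeys a bound of the same form.

By (A.2) and (A.13), the first term is $-\Delta E(\nabla P_h\widetilde W_h^{\rm T})+O(\ell^C\theta^4\|\Delta\|)$. Lemma A.3(a) and Gaussian integration by parts give
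$$E(\nabla P_h\widetilde W_h^{\rm T})=\Big(\int\mathbf uP_h\,d\gamma\Big)\bar{\mathbf m}_h^{\rm T}+\Big\{\int(\mathbf u\mathbf u^{\rm T}-I)P_h\,d\gamma\Big\}\bar\Omega_h+O(\ell^C\theta^3).$$
For $|\alpha|\le2$, the normal equations give $E\{\mathsf H_\alpha(g_h-P_h)\}=O(n^{-1/2})$. By Lemma A.3(a), $\int\mathsf H_\alpha(g_h-P_h)\,d\gamma=O(p^{-1/6})$. We may thus replace $P_h$ by $g_h$ in the two integrals. Summing over $h$,
$$\|\Psi'(0)+\Delta J\|\le\ell^C\theta^3\|\Delta\|.\tag{A.14}$$

*Step 4: The sampling error.* Given the earlier folds, (2.4) uses at most $C(d+1)^{2K}$ scalar or vector moments of degree at most $2d$. By Lemma A.4, their total mean squared error is at most $\Lambda_dp/N$. Except with probability $1/(Dt^2)$, all the errors are at most $t\Lambda_D(p/n)^{1/2}$.

By (A.8) and Step 3, the estimated Gram matrix then has an inverse of norm at most $\Lambda_d$. Therefore
$$\|\widehat\Psi-Q\Psi(1)\|\le t\Lambda_D(p/n)^{1/2}.\tag{A.15}$$
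The exceptional probabilities over all steps sum to at most $t^{-2}$.

*Step 5: Induction.* We have $B_d=GR+\Delta R+Q^{\rm T}\widehat\Psi\widehat J^{-1}$, and $\Delta R-Q^{\rm T}Q\Delta J\widehat J^{-1}=O(\theta^3\|\Delta\|)$. Combining (A.11), (A.12), (A.14) and (A.15),
$$e_d\le\|B_d-GR\|\le(\ell^C\theta^3+\Lambda_de_{d-1})e_{d-1}+\ell^Cp^{-(d-1)/6}+\tau,$$
where $\tau=t(2D)^{C_0D}(p/n)^{1/2}$ for a fixed constant $C_0$. By (A.10) and Step 1, this implies
$$e_d\le\|B_d-GR\|\le\tfrac12\theta^2e_{d-1}+\tfrac12\theta^{2d+2}+\tau.\tag{A.16}$$

We claim that $e_d\le\theta^{2d+2}+2\tau$ and $\|B_d-G\|\le\theta^3$ for all $d\le D$. Both hold for $d=1$. Suppose they hold up to $d-1$. By Step 1 and (A.8), $\Lambda_de_{d-1}\le\theta^{3d/2}+2\theta^4\le3\theta^3$, so (A.10) holds. Then (A.16) gives the first claim.

It also gives $\|B_d-B_{d-1}\|\le2(\theta^{2d}+2\tau)$. Summing over the steps so far, $\|B_d-G\|\le4\theta^4+4D\tau\le\theta^3$. This is the second claim.

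Finally, ${\rm dist}(\widehat{\mathcal S},\mathcal S_{Y|\mathbf x})\le Ce_D\le C(n^{-1/2}+2\tau)$, which proves (2.5). If $n\le p^a$, then $D$ is bounded. In general, $D\log(2D)=O(\log n\,\log\log n/\log p)$. These facts give the last two assertions.

**Proof of Theorem 2.** By Fubini's theorem, we can fix $\boldsymbol\gamma_2,\ldots,\boldsymbol\gamma_K$ so that at least half of the unit vectors $\boldsymbol\gamma_1$ orthogonal to them give a span in the prescribed set. Call these vectors admissible. They lie on a sphere of dimension $p-K$. For $r\le1/2$, averaging over centers yields a cap of angular radius $r$ of which at least half is admissible.

The measure of a cap is proportional to $\int_0^r\sin^{p-K-1}s\,ds$. Since $\sin(s/4)\le(\sin s)/2$ on this range, a cap of radius $r/4$ has at most $2^{-(p-K+1)}$ times the measure of a cap of radius $r$. A maximal $r/4$-separated set of admissible vectors in our cap therefore has at least $2^{p-K}$ elements.

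The corresponding subspaces are at distance at least $r/8$ from one another. By (3.1), the Kullback–Leibler divergence between any two of the corresponding samples is at most $Cnr^2$. Take $r$ to be a small multiple of $(p/n)^{1/2}$ and apply Fano's inequality.

**Proof of Proposition 1.** Let $\varphi=E\exp(i\boldsymbol\beta^{\rm T}\mathbf x)=\prod_je^{-i\beta_j}/(1-i\beta_j)$. Then
$$E\{X_j\exp(i\boldsymbol\beta^{\rm T}\mathbf x)\}=\frac{i\beta_j\varphi}{1-i\beta_j}=\varphi\{i\beta_j-\beta_j^2+O(|\beta_j|^3)\}.$$
Since $\sin u+\cos u={\rm Re}\{(1-i)e^{iu}\}$,
$${\rm cov}(X_j,Y)=c_1\beta_j-c_2\beta_j^2+O(|\beta_j|^3),$$
where $c_1={\rm Re}\{(1+i)\varphi\}/4$ and $c_2={\rm Re}\{(1-i)\varphi\}/4$.

For uniform $\boldsymbol\beta$, we have $\sum_j|\beta_j|^3\to0$ and $p\sum_j\beta_j^4\to3$ in probability. Also $\sum_j\beta_j^3=O_P(p^{-1})$ and $\sum_j\beta_j^6=O_P(p^{-2})$. Hence $\varphi\to e^{-1/2}$, and both $c_1$ and $c_2$ tend to $e^{-1/2}/4$. The component of ${\rm cov}(\mathbf x,Y)$ along $\boldsymbol\beta$ is $c_1+o_P(1)$. The orthogonal component has norm $\{c_2+o_P(1)\}(3/p)^{1/2}$. The proposition follows.

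## References

Bobkov, S., Chistyakov, G. and Götze, F. (2023). *Concentration and Gaussian Approximation for Randomized Sums.* Springer, Cham.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient learning with partially observed attributes. *J. Mach. Learn. Res.* **12**, 2857-2878.

Choudhury, J. R., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Cook, R. D. (1998). *Regression Graphics.* Wiley, New York.

Cook, R. D. and Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.* **86**, 328-332.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793-815.

Dong, Y. and Li, B. (2010). Dimension reduction for non-elliptically distributed predictors: second-order methods. *Biometrika* **97**, 279-294.

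Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20**, 272-276.

Hall, P. and Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21**, 867-889.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press, Cambridge.

Kim, J. and Shin, S. J. (2026). Sparse sufficient dimension reduction for block-missing multimodal data. arXiv:2611.38670.

Kou, Y., Wang, Y. and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* **41**, 464-483.

Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* **37**, 1272-1298.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. *J. Amer. Statist. Assoc.* **102**, 997-1008.

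Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86**, 316-342.

Li, L. and Lu, W. (2008). Sufficient dimension reduction with missing predictors. *J. Amer. Statist. Assoc.* **103**, 822-831.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1-20.

Ma, Y. and Zhu, L. P. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* **107**, 168-179.

Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565-591.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 173-202. Birkhäuser, Cham.

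Xia, Y., Tong, H., Li, W. K. and Zhu, L. X. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. Ser. B* **64**, 363-410.

Yang, X. and Wang, Q. (2019). Sufficient dimension reduction under dimension-reduction-based imputation with predictors missing at random. *Statist. Sinica* **29**, 1751-1777.

Zhu, L. P., Wang, T. and Zhu, L. X. (2012). Sufficient dimension reduction in regressions with missing predictors. *Statist. Sinica* **22**, 1611-1637.
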